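\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate,geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gr}[1]{\llbracket #1\rrbracket}
\newcommand{\after}[1]{\llbracket #1,\infty\llbracket}

\begin{document}

\title{On Meyer's Section Theorem and Optimal Stopping without a Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meyer-$\sigma$-fields are defined without a probability measure, but their section theorem needs one. Working on a standard Borel space, we ask when one sequence of stopping times provides sections along \emph{every} path. Meyer-measurable sets with countable sections are exhausted by Meyer stopping times, with no exceptional set. Sets with $\sigma$-compact sections have pathwise sections by stopping times of the right-continuous filtration, though not always by Meyer stopping times. For $G_\delta$ sections even this fails: no sequence of analytically measurable, randomized stopping rules finds an irrational zero of every continuous function that has one. It follows that an analytic set of priors admits a quasi-sure section theorem with analytically measurable stopping times if and only if it is dominated. By contrast, under the continuum hypothesis or Martin's axiom, every set in every Meyer-$\sigma$-field has pathwise sections by universally measurable stopping times. Under either hypothesis, for a countably generated Meyer-$\sigma$-field and any nonnegative Meyer-measurable reward, one sequence of such times yields the optimal stopping value under all laws that make the generating process quasi-left-continuous.
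\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 60G07, 60G40, 03E15, 28B20
\item[Keywords:] Section theorem, Meyer-$\sigma$-fields, optimal stopping, model uncertainty
\end{description}

\tableofcontents

\section{Introduction}

The Meyer-$\sigma$-fields of Lenglart \cite{EL80} describe what a decision maker can react to instantaneously. El Karoui \cite{EK81} built on them a theory of optimal stopping which asks for no path regularity of the reward. The account of both theories by Bank and Besslich \cite{BB} shows how much rests on a single tool, Meyer's section theorem. It is the source, for instance, of the stopping times along which the upper limits of an irregular reward are realized \cite[Proposition~3.2]{BB}.

A Meyer-$\sigma$-field and its stopping times make no reference to a probability measure. The stopping time supplied by the section theorem, however, is tailored to one. This matters when the law is not known. Results on optimal stopping under non-dominated families of laws, such as \cite{BY14,NZ15,Ro25}, assume continuous or c\`adl\`ag rewards, and the newer proofs of the section theorems \cite{Ba10,Th23} fix a measure just as the classical ones do. Bank and Besslich find stopping rules that are universal over a parametrized family of rewards. We study the corresponding question for the law: can a sequence of stopping times be chosen once and for all, so that it provides sections and optimal stopping values whatever the law may be?

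If adaptedness is ignored, the answer is classical \cite{Ke95}. Borel sets with countable or $\sigma$-compact sections have Borel selectors, by the theorems of Lusin--Novikov and Arsenin--Kunugui. All Borel sets have analytically measurable selectors, by the theorem of Jankov--von Neumann. Our results show what remains of these three theorems when the selectors must be stopping times. The sample space is always standard Borel.

The first two theorems survive. A Meyer-measurable set with countable sections is a countable union of graphs of Meyer stopping times. This removes the evanescent set from the classical theorem on thin sets \cite[Appendix to Chapter~IV]{DM78}. A set with $\sigma$-compact sections has pathwise sections by stopping times of the right-continuous filtration (Theorem~\ref{thm:small}). Here Meyer stopping times are not enough (Theorem~\ref{thm:Fsigma}), a distinction which the classical section theorem does not see.

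The third theorem does not survive. Given any sequence of analytically measurable, randomized stopping rules, there is a continuous function with irrational zeros such that all the rules miss all of these zeros (Theorem~\ref{thm:zeros}). Consequently, an analytic set of priors has a quasi-sure section theorem with analytically measurable stopping times precisely when it is dominated (Theorem~\ref{thm:qs}). For the same reason, no analytically measurable algorithm learns from sample paths how to stop at an irrational zero under every law (Theorem~\ref{thm:learn}).

The obstruction comes from Baire category, and universally measurable stopping times can overcome it. Under a hypothesis which follows both from the continuum hypothesis and from Martin's axiom, the pathwise section theorem holds for all sets in all Meyer-$\sigma$-fields (Theorem~\ref{thm:universal}). For a countably generated Meyer-$\sigma$-field and any nonnegative Meyer-measurable reward, this gives one sequence of stopping times that computes the value under every law making the generating process quasi-left-continuous (Theorem~\ref{thm:stop}). We have not been able to decide whether the set-theoretic hypothesis can be dropped.

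The picture resembles the one for limits in probability. There Mokobodzki's medial limits \cite{Me73} give a universally measurable solution under the continuum hypothesis, which Nutz \cite{Nu12} used for pathwise stochastic integration, while Blackwell \cite{Bl80} ruled out a Borel solution by a category argument. Our proof of Theorem~\ref{thm:universal} adapts the well-ordering strategy of Hardin and Taylor \cite{HT08}, which Vovk \cite{Vo17} brought to continuous-time finance. Those strategies are not measurable, and our task is to make them so. The proof of Theorem~\ref{thm:small} uses the Gandy--Harrington method in the manner of \cite{Lo80,HMS88,HKL90}.

Section~\ref{sec:back} collects the background. The positive section theorems are in Section~\ref{sec:pos} and the negative ones in Section~\ref{sec:neg}. Section~\ref{sec:stop} turns to optimal stopping.

\section{Background on Meyer-$\sigma$-fields and descriptive set theory}\label{sec:back}

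Throughout, $(\Omega,\mathbb{F})$ is a standard Borel space, $\R_+=[0,\infty)$ and $\N=\{1,2,\dots\}$. For $B\subset\Omega\times\R_+$ we write $B(\omega)=\{t:(\omega,t)\in B\}$ for its sections and $\pi(B)$ for its projection to $\Omega$. The graph $\gr{T}$ of $T:\Omega\to[0,\infty]$ is taken in $\Omega\times\R_+$.

\subsection{Meyer's section theorem and its pathwise form}

\begin{Def}[\cite{EL80}, p.502]
A \emph{Meyer-$\sigma$-field} is a $\sigma$-field $\Lambda$ on $\Omega\times\R_+$ which is generated by c\`adl\`ag processes, contains the deterministic Borel sets, and is stable under stopping at deterministic times. A map $T:\Omega\to[0,\infty]$ is a \emph{$\Lambda$-stopping time} if $\after{T}\in\Lambda$.
\end{Def}

We always assume $\Lambda\subset\mathbb{F}\otimes\mathcal{B}(\R_+)$, so that all sets in $\Lambda$ are Borel. Let $\F^\Lambda_t$ be generated by the values at time $t$ of the $\Lambda$-measurable processes. We call $T$ an \emph{$\F^\Lambda_+$-stopping time} if $\{T<t\}\in\F^\Lambda_t$ for all $t$.

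\begin{Thm}[Meyer's section theorem, \cite{EL80}, p.506; \cite{EK81}, p.120]\label{thm:meyer}
Given a probability $\PP$, a set $B\in\Lambda$ and $\varepsilon>0$, there is a $\Lambda$-stopping time $T$ with $\gr{T}\subset B$ and $\PP(T<\infty)>\PP(\pi(B))-\varepsilon$.
\end{Thm}

We also use three properties of the $\PP$-completion $\Lambda^\PP$, see \cite[p.507--509]{EL80} or \cite[Section~2.1]{BB}. Its sets are indistinguishable from sets in $\Lambda$. Its stopping times are the maps that agree $\PP$-a.s.\ with a $\Lambda$-stopping time. It lies between the predictable and the optional $\sigma$-field of the usual augmentation $\F^\PP$ of $\F^\Lambda$.

\begin{Def}
A \emph{universal $\Lambda$-stopping time} is a map which is a $\Lambda^\PP$-stopping time for every probability $\PP$. A \emph{section system} for $B$ is a sequence of maps $T_n:\Omega\to[0,\infty]$ with graphs in $B$ such that, for every $(\omega,t)\in B$ and every rational $q\le t$, some $n$ satisfies $q\le T_n(\omega)\le t$.
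\end{Def}

A section system satisfies $\bigcup_n\{T_n<\infty\}=\pi(B)$. If it consists of stopping times, the minima $T_1\wedge\dots\wedge T_n$ therefore give the conclusion of Theorem~\ref{thm:meyer} for all $\PP$ at once. Our positive results produce section systems. Our negative results exclude even the weaker identity $\bigcup_n\{T_n<\infty\}=\pi(B)$.

\subsection{Countably generated Meyer-$\sigma$-fields}

Let $Y=(Y^1,Y^2,\dots)$ be a sequence of real, c\`adl\`ag, Borel measurable processes. We record its strict past by
\[
\nu(\omega,t):=\Big(t,\big((t-q)^+Y_q(\omega)\big)_{q\in\Q_+}\Big)\in \mathsf{H}:=\R_+\times(\R^\N)^{\Q_+}.
\]
This map is Borel and continuous in $t$. We have $\nu(\omega,t)=\nu(\omega',t)$ if and only if $Y(\omega)=Y(\omega')$ on $[0,t)$. Put
\[
\Lambda_Y:=\sigma(\nu,Y),\qquad J:=\{(\omega,t): t=0\text{ or }Y_t(\omega)\ne Y_{t-}(\omega)\}.
\]
For $T:\Omega\to[0,\infty]$ we consider two versions of Galmarino's test, each required for all $\omega,\omega'$ and $t\in\R_+$:
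\begin{align}
T(\omega)=t,\quad Y(\omega)=Y(\omega')\text{ on }[0,t]\quad&\Longrightarrow\quad T(\omega')=T(\omega),\tag{G}\label{G}\\
T(\omega)<t,\quad Y(\omega)=Y(\omega')\text{ on }[0,t)\quad&\Longrightarrow\quad T(\omega')=T(\omega).\tag{G$_+$}\label{Gp}
\end{align}

\begin{Lem}[Compare \cite{DM78}, IV.94--103]\label{lem:basic}
\begin{enumerate}[(i)]
\item A Borel set belongs to $\Lambda_Y$ if and only if the membership of $(\omega,t)$ depends only on $t$ and on the path $Y(\omega)$ on $[0,t]$. In particular, $\Lambda_Y$ is a Meyer-$\sigma$-field.
\item For every Meyer-$\sigma$-field $\Lambda$ and countably many sets in $\Lambda$, there is $Y$ such that $\Lambda_Y\subset\Lambda$ contains these sets.
\item A Borel map $T$ is a $\Lambda_Y$-stopping time if and only if it satisfies \eqref{G}, and an $\F^{\Lambda_Y}_+$-stopping time if and only if it satisfies \eqref{Gp}. Universal $\Lambda_Y$-stopping times satisfy \eqref{G}.
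\item For $B\in\Lambda_Y$, the set $B\cap J$ is a countable union of graphs of $\Lambda_Y$-stopping times. Outside $J$, every $\Lambda_Y$-measurable process agrees with a Borel function of $\nu$.
\end{enumerate}
\end{Lem}

\begin{proof}
By Lusin's separation theorem, a Borel set that is a union of fibres of a Borel map is the preimage of a Borel set. Applied to $(\nu,Y)$ this gives the criterion in (i), and the criterion is stable under stopping.

For (ii), the given sets involve only countably many of the generators of $\Lambda$, which we take as $Y$. Then $(t-q)^+Y_q=(t-q)^+Y_{t\wedge q}$ is $\Lambda$-measurable.

For (iii), apply (i) to $\after{T}$, and apply the separation argument to $\{T<t\}$ and $\nu(\cdot,t)$. For a universal stopping time take $\PP=\frac12(\delta_\omega+\delta_{\omega'})$.

For (iv), consider the time $0$ and the successive times at which $|\Delta Y^j|>1/m$, each replaced by $\infty$ when it is not in $B(\omega)$. They are Borel and satisfy \eqref{G}. Outside $J$ we have $Y=Y_-$, and $Y_-$ is a Borel function of $\nu$.
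\end{proof}

\subsection{Tools from descriptive set theory}

We use the following results from \cite{Ke95} by name.
\begin{itemize}
\item Injective Borel images of Borel sets are Borel (Lusin--Souslin, 15.1).
\item Borel sets with $\sigma$-compact sections have Borel projections (Arsenin--Kunugui, 18.18).
\item A subset of a product which has the Baire property and meager sections is meager (Kuratowski--Ulam, 8.41).
\item Given countably many comeager relations on a nonempty perfect Polish space, there is a Cantor set in which all tuples of distinct points satisfy them (Mycielski, 19.1).
\end{itemize}
\emph{Analytically measurable} means measurable for the $\sigma$-field generated by the analytic sets. Such sets are universally measurable and have the Baire property. If $\kappa$ is a Borel probability kernel on a Polish space and $A$ is analytically measurable, then
\begin{equation}\label{eq:BP}
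\eta\mapsto\kappa_\eta(A)\quad\text{has the Baire property.}
\end{equation}
For analytic $A$ this follows from \cite[29.26]{Ke95}, and Dynkin's lemma gives the general case.

In Section~\ref{sec:pos} we need the effective classes $\Sigma^1_1$, $\Pi^1_1$, $\Delta^1_1$, relative to a real parameter. They are countable families of analytic, coanalytic and Borel sets, respectively. The parameter can be chosen so that any given countable list of Polish spaces is recursively presented and any given countable list of Borel sets and maps is uniformly $\Delta^1_1$.

\begin{Thm}[See \cite{HMS88}, Section~1, and \cite{HKL90}, Sections~3--4]\label{thm:eff}
Let $X$ be a recursively presented Polish space.
\begin{enumerate}[(i)]
\item The Gandy--Harrington topology, generated by the $\Sigma^1_1$ subsets of $X$, satisfies the Baire category theorem.
\item Let $R$ be a $\Sigma^1_1$ set of sequences in $X$. Call $A\subset X$ \emph{$R$-free} if no sequence in $R$ has all its terms in $A$. Then every $R$-free $\Sigma^1_1$ set is contained in an $R$-free $\Delta^1_1$ set, and the union of all $R$-free $\Delta^1_1$ sets is $\Pi^1_1$.
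\end{enumerate}
\end{Thm}

Part (ii) combines the first reflection theorem with the standard coding of $\Delta^1_1$ sets. Both apply because being $R$-free is a $\Pi^1_1$ on $\Sigma^1_1$ property.

\section{Section theorems that hold along every path}\label{sec:pos}

\subsection{An adapted covering lemma}

Fix $Y$. For $A\subset\mathsf{H}$ put $A[\omega]:=\{t:\nu(\omega,t)\in A\}$. Suppose we are given a Borel set of \emph{forbidden} tuples $(\omega,t_0,t_1,\dots)$ with two properties:
\begin{itemize}
\item in a forbidden tuple, $t_k\le t_0$ for all $k$;
\item whether a tuple is forbidden depends on $\omega$ only through $\nu(\omega,t_0)$.
\end{itemize}
A set of times is \emph{$\omega$-admissible} if it contains no sequence $(t_k)$ for which $(\omega,t_0,t_1,\dots)$ is forbidden. A set $A\subset\mathsf{H}$ is \emph{admissible} if $A[\omega]$ is $\omega$-admissible for all $\omega$. The following lemma turns coverings chosen path by path, with knowledge of the future, into a predictable covering.

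\begin{Lem}\label{lem:cover}
Let $C\subset\mathsf{H}$ be Borel. Suppose that, for every $\omega$, the set $C[\omega]$ is covered by countably many closed $\omega$-admissible sets. Then there are admissible Borel sets $A_n$ such that $C[\omega]\subset\bigcup_nA_n[\omega]$ for all $\omega$.
\end{Lem}

\begin{proof}
Give $C$ a Polish topology which refines the one inherited from $\mathsf{H}$ and has the same Borel sets \cite[13.1]{Ke95}. Let $(U_i)$ be a countable base for it. Choose the parameter so that all these data are uniformly $\Delta^1_1$. Admissibility means being $R$-free for the $\Sigma^1_1$ set $R$ of sequences $(\nu(\omega,t_k))_k$ that come from forbidden tuples. Hence
\[
K:=C\setminus\bigcup\{A: A\text{ is admissible and }\Delta^1_1\}
\]
is $\Sigma^1_1$. It suffices to show that the $\Sigma^1_1$ set $\Omega_0:=\{\omega:K[\omega]\ne\emptyset\}$ is empty. Suppose it is not.

Fix $\omega\in\Omega_0$. The curve $\Gamma=\{\nu(\omega,t):t\ge0\}$ is closed in $\mathsf{H}$. So the closure $F$ of $K\cap\Gamma$ in the Polish space $C$ is a nonempty subset of $C\cap\Gamma$. The time coordinate is continuous on $F$ and takes its values in a countable union of closed $\omega$-admissible sets. By Baire's theorem, it maps some nonempty set $F\cap U_i$ into one of them. For this $i$, the set $(K\cap U_i)[\omega]$ is nonempty and $\omega$-admissible.

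Thus $\Omega_0$ is the union over $i$ of the sets
\[
\{\omega:(K\cap U_i)[\omega]\ne\emptyset\}\cap\{\omega:(K\cap U_i)[\omega]\text{ is $\omega$-admissible}\}.
\]
The first set is $\Sigma^1_1$ and the second is $\Pi^1_1$, so they are open and closed, respectively, in the Gandy--Harrington topology. By Theorem~\ref{thm:eff}(i), for some $i$ their intersection contains a nonempty $\Sigma^1_1$ set $\Omega_1$. Then
\[
A:=K\cap U_i\cap\nu(\Omega_1\times\R_+)
\]
is nonempty and $\Sigma^1_1$.

We claim that $A$ is admissible. Suppose $(\omega,t_0,t_1,\dots)$ is forbidden and $\nu(\omega,t_k)\in A$ for all $k$. Choose $\omega'\in\Omega_1$ with $\nu(\omega',t_0)=\nu(\omega,t_0)$. Then $(\omega',t_0,t_1,\dots)$ is forbidden. As $t_k\le t_0$, we also have $\nu(\omega',t_k)=\nu(\omega,t_k)\in K\cap U_i$ for all $k$. This contradicts $\omega'\in\Omega_1$.

By Theorem~\ref{thm:eff}(ii), $A$ lies in an admissible $\Delta^1_1$ set and is therefore disjoint from $K$. This is impossible, because $\emptyset\ne A\subset K$.
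\end{proof}

\subsection{Sets with countable or $\sigma$-compact sections}

\begin{Thm}\label{thm:small}
Let $\Lambda$ be a Meyer-$\sigma$-field and $B\in\Lambda$.
\begin{enumerate}[(i)]
\item If all sections of $B$ are countable, then $B$ is the union of the graphs of a sequence of $\Lambda$-stopping times.
\item If all sections of $B$ are $\sigma$-compact, then $B$ has a section system of $\F^\Lambda_+$-stopping times.
\item If all sections of $B$ are both $\sigma$-compact and $G_\delta$, then $B$ has a section system of $\Lambda$-stopping times.
\end{enumerate}
\end{Thm}

\begin{Rem}
If $\Lambda$ is the optional $\sigma$-field of a right-continuous filtration, the times in (ii) are $\Lambda$-stopping times. For $\Lambda=\mathbb{F}\otimes\mathcal{B}(\R_+)$, parts (i) and (ii) give the uniformization theorems of Lusin--Novikov and Arsenin--Kunugui for subsets of $\Omega\times\R_+$.
\end{Rem}

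\begin{proof}
By Lemma~\ref{lem:basic} we may assume $\Lambda=\Lambda_Y$. We include in our sequence the stopping times that exhaust $B\cap J$. Choose a Borel set $C\subset\mathsf{H}$ with $B\setminus J=\{\nu\in C\}\setminus J$. Then $C[\omega]\subset B(\omega)\cup J(\omega)$, and $J(\omega)$ is countable.

\emph{Part (i):} Among the tuples with $t_k\le t_0$ for all $k$, forbid those with $t_1<t_0$. The $\omega$-admissible sets are those with at most one point, and Lemma~\ref{lem:cover} applies. Let $T_n(\omega)$ be the point of $A_n[\omega]\cap B(\omega)$ if there is one, and $\infty$ otherwise. This map is Borel by the Lusin--Souslin theorem, and it satisfies \eqref{G}. The graphs of the $T_n$ cover $B\setminus J$.

\emph{Part (ii):} Now forbid the tuples for which $t_k$ converges to some $s<t_0$ with $s\notin B(\omega)$. By Lemma~\ref{lem:basic}(i), this depends on $\omega$ only through $\nu(\omega,t_0)$. Singletons and closed subsets of $B(\omega)$ are $\omega$-admissible, so Lemma~\ref{lem:cover} applies again. Let $A$ be one of the resulting sets. We enlarge its sections to closed sets in order to obtain Borel entry times.

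For $D\subset\Q_+\times\mathsf{H}$, let $\mathcal{I}_D(\omega)$ be the family of intervals $(q,r)$ with rational endpoints $0\le q<r$ such that $(q,\nu(\omega,r))\in D$. Let $F_D(\omega)$ be the closed set of those $s$ for which every neighbourhood of $s$ contains an interval from $\mathcal{I}_D(\omega)$. Consider the following property of $D$:
\begin{equation}\label{eq:D}
\text{for all $\omega$:}\qquad s\in F_D(\omega),\quad (q,r)\in\mathcal{I}_D(\omega),\quad s<q\quad\Longrightarrow\quad s\in B(\omega).
\end{equation}
It says that $D$ is $R$-free, where $R$ is the analytic set of sequences $(q_k,\nu(\omega,r_k))_{k\ge0}$ for which the intervals $(q_k,r_k)$ shrink to some $s<q_0$ with $s\notin B(\omega)$.

Let $D_0$ be the analytic set of pairs $(q,\nu(\omega,r))$ such that $A[\omega]$ meets $(q,r)$. Then $\mathcal{I}_{D_0}(\omega)$ consists exactly of the rational intervals that meet $A[\omega]$. Since $A$ is admissible, $D_0$ satisfies \eqref{eq:D}. By Theorem~\ref{thm:eff}(ii), with a suitable parameter, so does some Borel set $D\supset D_0$.

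The set $F=\{(\omega,s):s\in F_D(\omega)\}$ is Borel with closed sections, and $F(\omega)\supset A[\omega]\setminus\{0\}$. For $q\in\Q_+$ put
\[
S_q(\omega):=\inf\big(F(\omega)\cap[q,\infty)\big).
\]
This map is Borel by the Arsenin--Kunugui theorem. Let $T_q:=S_q$ where $S_q(\omega)\in B(\omega)$, and $T_q:=\infty$ elsewhere. Both $F(\omega)\cap[0,t)$ and $B(\omega)\cap[0,t)$ are determined by $\nu(\omega,t)$, so $T_q$ satisfies \eqref{Gp}.

Finally, let $(\omega,t)\in B\setminus J$ and $q\le t$, and take for $A$ a set with $t\in A[\omega]$. Then $S_q(\omega)\le t$. In case of equality, $S_q(\omega)\in B(\omega)$. Otherwise the same follows from \eqref{eq:D}, applied to a small interval around $t$. Hence $q\le T_q(\omega)\le t$.

\emph{Part (iii):} For $p\in\Q_+$ let $T_p(\omega)$ be the first point of $B(\omega)\cap[p,\infty)$ if there is one, and $\infty$ otherwise. It is Borel by the Arsenin--Kunugui theorem and satisfies \eqref{G}. Let $t\in B(\omega)$ and $q\le t$. If $E:=B(\omega)\cap[q,t)$ is empty, then $T_q(\omega)=t$. Otherwise $E$ is a Baire space and a countable union of compact sets. So there is an open interval $I$ such that $E\cap I$ is nonempty and lies in a compact subset of $E$. Choose $e\in E\cap I$ and a rational $p\in I\cap[q,e]$. Then $E\cap[p,e]$ is compact, and $q\le T_p(\omega)\le e$.
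\end{proof}

\subsection{Arbitrary sets and universal stopping times}

Let $\mathfrak{c}$ be the cardinality of the continuum. We consider the hypothesis
\begin{equation}\label{H}
\text{the union of fewer than $\mathfrak{c}$ Lebesgue null sets is a null set.}\tag{H}
\end{equation}
It follows from the continuum hypothesis and also from Martin's axiom. Let $\PP$ be a probability on a standard Borel space. By the isomorphism theorem for measures, \eqref{H} implies that unions of fewer than $\mathfrak{c}$ $\PP$-null sets are $\PP$-null. Passing to an essential union, we see that unions of fewer than $\mathfrak{c}$ $\PP$-measurable sets are $\PP$-measurable.

\begin{Thm}[Pathwise section theorem]\label{thm:universal}
Assume \eqref{H}. For every Meyer-$\sigma$-field $\Lambda$, every $B\in\Lambda$ has a section system of universal $\Lambda$-stopping times.
\end{Thm}

\begin{proof}
We may assume $\Lambda=\Lambda_Y$. It suffices to find a sequence of universal stopping times with graphs in $B$ such that, for every $(\omega,t)\in B$, one of them is at most $t$ at $\omega$. Indeed, we can then apply this to $B\cap(\Omega\times[q,\infty))$ for each $q\in\Q_+$.

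\emph{Construction.} List all $\Lambda$-stopping times with graph in $B$ as $(T_\alpha)_{\alpha<\mathfrak{c}}$, allowing repetitions. Call $\alpha$ a \emph{record at $\omega$} if
\[
T_\alpha(\omega)<\infty\quad\text{and}\quad T_\alpha(\omega)<T_\beta(\omega)\ \text{ for all }\beta<\alpha.
\]
In this case $T_\alpha(\omega)$ is a \emph{record time}. For $p\in\Q_+$ let $S_p(\omega)$ be the first record time in $[p,\infty)$ if there is a first one, and $\infty$ otherwise.

Record times decrease strictly with the index, so every nonempty set of record times has a largest element. In particular, they do not accumulate at any point from the left. Hence every record time equals $S_p(\omega)$ for some $p$.

Let $(\omega,t)\in B$. The map that equals $t$ on $\{\omega':(\omega',t)\in B\}$ and $\infty$ elsewhere occurs in our list. So there is a least $\alpha$ with $T_\alpha(\omega)\le t$, and this $\alpha$ is a record. Thus $S_p(\omega)\le t$ for some $p$. It remains to show that $S_p$ is universal. Fix a probability $\PP$.

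\emph{Almost surely, the records are bounded below $\mathfrak{c}$.} Apply Theorem~\ref{thm:meyer} to the sets $B\cap(\Omega\times[0,r])$, $r\in\Q_+$, with $\varepsilon=1,\frac12,\frac13,\dots$. This gives countably many stopping times $T^j$. The set $B\setminus\bigcup_j\after{T^j}$ belongs to $\Lambda$ and almost surely has at most one point, since two of its points would be separated by a rational $r$. Apply Theorem~\ref{thm:meyer} in the same way to this set.

The stopping times obtained are countable in number. As $\mathfrak{c}$ has uncountable cofinality, they all have indices below some $\gamma<\mathfrak{c}$. Hence there is a Borel set $\Omega_0$ of full measure such that, for $\omega\in\Omega_0$ and $t\in B(\omega)$, some $\beta<\gamma$ has $T_\beta(\omega)\le t$. On $\Omega_0$, all records are smaller than $\gamma$.

\emph{Almost surely, the records lie in a fixed countable set.} For $\alpha<\gamma$ and $p\in\Q_+$ let
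\[
E_{\alpha,p}:=\{\omega\in\Omega_0:\alpha\text{ is a record at $\omega$ and }T_\alpha(\omega)=S_p(\omega)\}.
\]
Its definition involves only indices below $\gamma$, so it is $\PP$-measurable by \eqref{H}. For fixed $p$ these sets are disjoint. Hence the set $\Gamma$ of those $\alpha$ with $\PP(E_{\alpha,p})>0$ for some $p$ is countable. By \eqref{H} again, the union of the $E_{\alpha,p}$ with $\alpha\notin\Gamma$ is a null set. So at almost every $\omega$ all records belong to $\Gamma$.

\emph{Conclusion.} At such an $\omega$, the subfamily $(T_\alpha)_{\alpha\in\Gamma}$ has the same records as the whole list. Indeed, a record of the whole list is a record of the subfamily. Conversely, suppose that $\alpha\in\Gamma$ has $T_\alpha(\omega)<\infty$ and is not a record of the whole list. The least $\beta$ with $T_\beta(\omega)\le T_\alpha(\omega)$ is then smaller than $\alpha$ and is a record. So $\beta\in\Gamma$, and $\alpha$ is not a record of the subfamily.

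Thus $S_p$ agrees almost surely with the map $S_p^\Gamma$ defined in the same way from the subfamily. This map is Borel because $\Gamma$ is countable. By \eqref{G}, the path of $Y$ on $[0,t]$ determines which $T_\alpha$ are at most $t$, and their values. It therefore determines the record times in $[0,t]$. So $S_p^\Gamma$ satisfies \eqref{G} and is a $\Lambda$-stopping time.
\end{proof}

\section{Sets without analytically measurable sections}\label{sec:neg}

\subsection{Finding an open branch without anticipation}

Let $V$ be the set of nonempty finite words over $\N$, and let $[v]\subset\N^\N$ be the set of branches that extend $v$. We order finite and infinite words linearly as follows:
\begin{quote}
$u\prec v$ if $u$ is a proper initial segment of $v$, or if $u$ has the \emph{larger} letter at the first place where the two differ.
\end{quote}
This will be the order of time, so that the children of a word $u$ appear as $\dots,u3,u2,u1$. Let $\Sigma:=\{0,1\}^V$ be the compact space of labelings. For $\eta\in\Sigma$ let
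\[
O_\eta:=\{z\in\N^\N:\eta_{z|n}=1\text{ for all }n\ge1\}
\]
be the set of open branches. A \emph{cylinder} is a set obtained by prescribing finitely many coordinates.

A rule which picks a branch through $u$ must spend almost all of its probability on finitely many children of $u$. It has to let the earlier children pass before it sees the labels of these, and those labels may all be $0$. The next lemma makes this precise.

\begin{Lem}\label{lem:perc}
Let $(\mu_\eta)_{\eta\in\Sigma}$ be subprobability measures on $\N^\N$. Suppose that, for every $v\in V$, the function $\eta\mapsto\mu_\eta([v])$ has the Baire property and depends only on the labels of $v$, of its extensions, and of the words $u\prec v$. Then $\mu_\eta(O_\eta)=0$ for comeager many $\eta$.
\end{Lem}

\begin{proof}
The function
\[
\eta\mapsto\mu_\eta(O_\eta)=\inf_n\sum_{v\in\N^n}\mu_\eta([v])\prod_{i\le n}\eta_{v|i}
\]
has the Baire property. If the claim fails, this function exceeds some $\delta>0$ on a comeager subset of a cylinder $Q_0$. We may assume that $Q_0$ prescribes exactly the nonempty words of the set $D$ of words with length at most $n$ and letters at most $n$.

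Call $uk$ an \emph{exit} if $u\in D$ and $uk\notin D$. Every branch, and every word outside $D$, begins with exactly one exit. For fixed $u\in D$, the exits $uk$ form a block which is an interval in the ordered set of all exits. Write $D=\{u_1,\dots,u_m\}$, with the blocks in increasing order.

We construct cylinders $Q_0\supset Q_1\supset\dots\supset Q_m$ with two properties:
\begin{enumerate}[(a)]
\item each word outside $D$ that is prescribed by $Q_j$ begins with an exit from the first $j$ blocks;
\item on a comeager subset of $Q_j$, the open branches through the $j$-th block have mass less than $\delta/m$.
\end{enumerate}
Suppose $Q_{j-1}$ is given. For $K>n$ the sets
\[
E_K:=\Big\{\eta:\sum_{k>K}\mu_\eta([u_jk])<\delta/m\Big\}
\]
have the Baire property, and they cover $\Sigma$. So some $E_K$ is comeager in a cylinder $Q'\subset Q_{j-1}$. The set $E_K$ is invariant under changes of the labels of words that do not precede $u_jK$. We may therefore assume that all words newly prescribed by $Q'$ precede $u_jK$.

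By (a), the finitely many exits $u_jk$ with $k\le K$ are then not yet prescribed. Give them the label $0$ to obtain $Q_j$. Now (a) holds. No open branch passes through these exits, so (b) holds as well.

On a comeager subset of $Q_m$ we get $\mu_\eta(O_\eta)<\delta$, a contradiction.
\end{proof}

\subsection{Irrational zeros of continuous functions}

Define intervals $I_v=(a_v,b_v]$ with rational endpoints by $I_\emptyset=(0,1]$ and
\[
I_{vk}:=\big(a_v+2^{-k}|I_v|,\ a_v+2^{1-k}|I_v|\big],\qquad k\in\N.
\]
The $I_{vk}$ partition $I_v$. So every $t\in(0,1]$ lies in the intervals along exactly one branch $\beta(t)$, and $\beta:(0,1]\to\N^\N$ is a bijection. For $\eta\in\Sigma$ put
\[
x^\eta_t:=\sum_{v\in V}(1-\eta_v)\operatorname{dist}(t,\R\setminus I_v)+\big((t-1)^+\wedge1\big),\qquad t\ge0.
\]
The words of length $n$ contribute at most $2^{-n-1}$, and only finitely many $I_v$ are longer than any given $\varepsilon>0$. Hence $x^\eta$ is continuous with values in $[0,1]$, and $\eta\mapsto x^\eta$ is continuous. An irrational $t$ is a zero of $x^\eta$ if and only if $t\in(0,1)$ and $\beta(t)\in O_\eta$.

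\begin{Pro}\label{pro:zeros}
Let $(\kappa_\eta)_{\eta\in\Sigma}$ be probabilities on $[0,\infty]$ such that $\eta\mapsto\kappa_\eta(A)$ has the Baire property for every Borel set $A$. Suppose that, for every $t$, the restriction of $\kappa_\eta$ to $[0,t)$ depends only on the path $x^\eta$ on $[0,t]$. Then, for comeager many $\eta$, the irrational zeros of $x^\eta$ form a nonempty $\kappa_\eta$-null set.
\end{Pro}

\begin{proof}
For comeager many $\eta$, every word has two children with label $1$. Then $O_\eta$ is uncountable, so $x^\eta$ has irrational zeros.

Let $\mu_\eta$ be the image under $\beta$ of the restriction of $\kappa_\eta$ to $(0,1)\setminus\Q$. Then $\mu_\eta([v])=\kappa_\eta((a_v,b_v)\setminus\Q)$ depends only on $x^\eta$ on $[0,b_v]$. If $v\prec u$ and $u$ does not extend $v$, then $I_u$ lies to the right of $b_v$, so $\eta_u$ does not affect this part of the path. Lemma~\ref{lem:perc} applies.
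\end{proof}

Let $X$ be the coordinate process on $C(\R_+)$, and let
\[
B_{\mathrm{irr}}:=\{(x,t):x_t=0,\ t\notin\Q\}.
\]
This set is predictable and has $G_\delta$ sections. A \emph{randomized rule} is an analytically measurable map $T:C(\R_+)\times[0,1]\to[0,\infty]$ such that each $T(\cdot,u)$ satisfies \eqref{Gp} for $Y=X$. The argument $u$ is drawn from Lebesgue measure.

\begin{Thm}\label{thm:zeros}
For every sequence $(T_n)$ of randomized rules there is a path $x\in\pi(B_{\mathrm{irr}})$ such that, for almost every $u$, no $T_n(x,u)$ belongs to $B_{\mathrm{irr}}(x)$.
\end{Thm}

\begin{proof}
For each $n$ let $\kappa_\eta$ be the law of $T_n(x^\eta,\cdot)$. By \eqref{eq:BP} and \eqref{Gp}, Proposition~\ref{pro:zeros} applies. Take $x=x^\eta$ with $\eta$ in the intersection of the resulting comeager sets.
\end{proof}

So Theorem~\ref{thm:small}(ii) does not extend to $G_\delta$ sections, and the times in Theorem~\ref{thm:universal} cannot always be analytically measurable. The same obstruction occurs in the standard model of volatility uncertainty.

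\begin{Ex}
Define the quadratic variation of $X$ as the upper limit of its dyadic approximations, and let $\hat a_t:=\limsup_n n(\langle X\rangle_t-\langle X\rangle_{t-1/n})$, with the convention $\infty-\infty=\infty$. Then
\[
B:=\{(x,t):\hat a_t(x)=1,\ t\notin\Q\}
\]
belongs to $\Lambda_X$. Let $\PP_\eta$ be the law of $\int_0^\cdot(1+x^\eta_s)^{1/2}\,dW_s$ for a Brownian motion $W$. This is a martingale law with squared volatility in $[1,2]$. Under it, the section of $B$ is almost surely the set of irrational zeros of $x^\eta$.

Let $(T_n)$ be analytically measurable maps satisfying \eqref{Gp}. Proposition~\ref{pro:zeros}, applied to their laws under $\PP_\eta$, gives an $\eta$ with $\PP_\eta(\pi(B))=1$ such that, $\PP_\eta$-almost surely, no $T_n$ stops in $B$.
\end{Ex}

\subsection{A set with $\sigma$-compact sections that Meyer stopping times miss}

\begin{Thm}\label{thm:Fsigma}
There are a Polish space $\Omega$, a sequence $Y$ of continuous processes and a set $B\in\Lambda_Y$ with nonempty $\sigma$-compact sections such that $\{\omega:T(\omega)\in B(\omega)\}$ is meager for every analytically measurable $T$ satisfying \eqref{G}. In particular, Theorem~\ref{thm:small}(ii) fails for $\Lambda$-stopping times.
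\end{Thm}

The open branches of the previous subsection fail to form a closed set of times because the children of a word accumulate at the left endpoint of its interval. We now make each such accumulation point the time of an open branch in a further tree. That tree is cut off at this branch without warning.

\begin{proof}
\emph{Construction.} Add to the alphabet a largest letter $\infty$, and define $\prec$ as before. Let $\mathcal{W}$ be the set of finite words that begin with $\infty$. A \emph{root} is a word of $\mathcal{W}$ that ends with $\infty$. Every $w\in\mathcal{W}$ is uniquely of the form $rv$ with a root $r$ and $v\in V\cup\{\emptyset\}$. A point $\omega=(\eta,\xi)$ of the product space $\Omega$ consists of labels $\eta\in\{0,1\}^{\mathcal{W}}$ and one branch $\xi_r\in\N^\N$ for each root $r$.

A word is \emph{deleted} if it has an initial segment $rv$, with $r$ a root and $v\in V$, such that $\xi_r\prec v$. The word $w=rv$ is \emph{open} if $\eta_w=1$ or if $v$ is an initial segment of $\xi_r$. Fix summable weights $\ell_w>0$. For a finite or infinite word $p$ put
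\[
\tau(p):=\sum\{\ell_w: w\in\mathcal{W}\text{ is not deleted and }w\prec p\}.
\]
This time depends on $\xi$ but not on $\eta$. For infinite $y$ we have $\tau(y)=\sup_n\tau(y|n)$.

Define $Y=(Y^w)_{w\in\mathcal{W}}$ by $Y^w=0$ if $w$ is deleted, and otherwise by $Y^w_t=\pm(t-\tau(w))^+$, with the plus sign exactly when $w$ is open. An infinite word $rz$, with $r$ a root and $z\in\N^\N$, is \emph{good} if none of its initial segments is deleted and all but finitely many are open. Let
\[
B(\omega):=\{\tau(y):y\text{ is good}\}.
\]
If $r$ is not deleted, then $r\xi_r$ is good. The one-letter root $\infty$ is never deleted, so $B(\omega)\neq\emptyset$.

\emph{Step 1: $B\in\Lambda_Y$.} If good words $y\prec y'$ first differ at place $n$, then $\tau(y)\le\tau(y'|n)<\tau(y')$. So $\tau$ is injective on good words, and $B$ is Borel by the Lusin--Souslin theorem. For good $y$ we have $\tau(y|n)<\tau(y)$. Hence the path of $Y$ before $\tau(y)$ shows that $y|n$ is not deleted, whether it is open, and the value of $\tau(y|n)$. Now apply Lemma~\ref{lem:basic}(i).

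\emph{Step 2: the sections are $\sigma$-compact.} For $w\in\mathcal{W}$ let $F_w$ be the set of times $\tau(wz)$, $z\in\N^\N$, such that $wz$ is good and $w(z|n)$ is open for all $n\ge1$. These bounded sets cover $B(\omega)$. We show that the closure of $F_w$ lies in $B(\omega)$.

Let $\tau(wz^j)$ be a convergent sequence in $F_w$. Note that, if $y$ extends $u$, then $0\le\tau(y)-\tau(u)$ is at most the total weight of the words beginning with $u$. After passing to a subsequence, one of two cases occurs.

In the first case, $z^j$ converges to some $z\in\N^\N$. Then the limit is $\tau(wz)\in F_w$.

In the second case, $z^j$ begins with $vk_j$, where $v$ is fixed and $k_j\to\infty$. Then the limit is the total weight of the undeleted words that precede $wvk$ for all $k\in\N$. These are the undeleted words that precede or begin with the root $r:=wv\infty$. A word that begins with $r$ and comes after $r\xi_r$ is deleted, so the limit equals $\tau(r\xi_r)$. As $wv$ is not deleted, neither is $r$, and $\tau(r\xi_r)\in B(\omega)$.

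\emph{Step 3: $T$ misses the good words $rz$ with $z\ne\xi_r$.} If $T=\tau(rz)$ for such a word, then $\omega$ belongs to one of the following countably many sets, indexed by $w=rv$:
\begin{quote}
$w$ is not deleted, $v$ is not an initial segment of $\xi_r$, and $T=\tau(wz')$ for some $z'\in\N^\N$ with $\eta_{w(z'|n)}=1$ for all $n\ge1$.
\end{quote}
These sets have the Baire property. Fix $w$. Freeze $\xi$, subject to the first two conditions, and freeze all labels other than $(\eta_{wu})_{u\in V}\in\Sigma$. None of the words $wu$ is deleted. Let $\mu$ be the Dirac measure at $z'$ if $T=\tau(wz')$, and let $\mu=0$ if there is no such $z'\in\N^\N$.

If $u\prec u'$ and $u'$ does not extend $u$, then $\tau(wz')\le\tau(wu')$ for all $z'\in[u]$. The label $\eta_{wu'}$ does not affect $Y$ on $[0,\tau(wu')]$. So \eqref{G} shows that Lemma~\ref{lem:perc} applies to $\mu$. By the Kuratowski--Ulam theorem, the set indexed by $w$ is meager.

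\emph{Step 4: $T$ misses the words $r\xi_r$.} Suppose that
\[
M:=\{\omega: r\text{ is not deleted and }T=\tau(r\xi_r)\}
\]
is comeager in a cylinder $Q$, which prescribes the initial segment $s$ of $\xi_r$. Choose $k\ge2$ so large that $Q$ prescribes no label of a word beginning with $rsk$. Let $Q'$ be the set of pairs $(\omega',z)$ such that $\omega'=(\eta',\xi')\in Q$, $\xi'_r\in[sk]$ and $z\in[s1]$. Define $\theta(\omega',z)\in Q$ by making two changes to $\omega'$: set the labels of the words $r(\xi'_r|n)$, $n>|s|$, to $1$, and replace $\xi'_r$ by $z$.

We claim that the preimage under $\theta$ of a dense open set $U\subset Q$ contains a dense open subset of $Q'$. Take a cylinder in $Q'$, prescribing the initial segment $s'$ of $\xi'_r$. Form the cylinder in $Q$ with the same prescriptions, except that $\xi_r$ takes over those of $z$ and that the words $r(s'|n)$, $|s|<n\le|s'|$, get the label $1$. Finitely many further prescriptions shrink it into $U$. Impose these on $(\omega',z)$ too. Then prescribe the next letter $k'$ of $\xi'_r$ so large that no word beginning with $rs'k'$ has a prescribed label. The map $\theta$ sends the resulting cylinder into $U$, which proves the claim.

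We can therefore choose $(\omega',z)\in Q'$ such that $\omega'$ and $\omega:=\theta(\omega',z)$ both lie in $M$. Each word preceding $r\xi'_r$ is deleted at $\omega$ if and only if it is deleted at $\omega'$, and the same holds for being open. Hence $t:=\tau(r\xi'_r)$ has the same value at both points, and $Y(\omega)=Y(\omega')$ on $[0,t]$. Since $T(\omega')=t$, condition \eqref{G} gives $T(\omega)=t$. But $T(\omega)=\tau(rz)>t$, a contradiction.
\end{proof}

\subsection{Quasi-sure sections and domination}

Let $\mathfrak{P}$ be a set of probabilities on $\Omega$. A set is \emph{polar} if it is null for every $\PP\in\mathfrak{P}$. We call $\mathfrak{P}$ \emph{dominated} if all its members are absolutely continuous with respect to one probability.

\begin{Thm}\label{thm:qs}
For an analytic set $\mathfrak{P}$ of probabilities on $\Omega$, the following are equivalent.
\begin{enumerate}[(i)]
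\item $\mathfrak{P}$ is dominated.
\item For every Meyer-$\sigma$-field $\Lambda$ and every $B\in\Lambda$ there are $\Lambda$-stopping times $T_n$ with graphs in $B$ such that $\pi(B)\setminus\bigcup_n\{T_n<\infty\}$ is polar.
\item The same holds with analytically measurable universal $\Lambda$-stopping times.
\end{enumerate}
\end{Thm}

\begin{proof}
Theorem~\ref{thm:meyer}, applied to a dominating measure, shows that (i) implies (ii). Clearly (ii) implies (iii). Now suppose that $\mathfrak{P}$ is not dominated. Then $\Omega$ is uncountable, and we identify it with the Cantor space.

\emph{Step 1: a perfect family of singular measures.} The argument is of a known type, compare \cite{BM81}. The set $\mathfrak{Q}$ of probabilities $Q$ with $Q\le c\,\PP$ for some $c\in\N$ and $\PP\in\mathfrak{P}$ is analytic. Take a maximal family of mutually singular members of $\mathfrak{Q}$. It is uncountable. Otherwise some set $A$ would be null for all its members and positive for some $\PP\in\mathfrak{P}$, and $\PP(\cdot\,|A)$ could be added to the family.

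Write $\mathfrak{Q}=g(\N^\N)$ with $g$ continuous. Choose an uncountable set $D\subset\N^\N$ whose points have mutually singular images. After removing countably many points, $D$ has no isolated points.

We construct, for $s\in\{0,1\}^n$, closed balls $U_s\subset U_{s|(n-1)}$ of radius at most $2^{-n}$ and with centres in $D$, together with a clopen partition $(C_s)_{s\in\{0,1\}^n}$ of $\Omega$, such that
\[
g(y)(C_s)>1-2^{-n}\qquad\text{for all }y\in U_s.
\]
To do so, pick $2^n$ distinct points of $D$, two in the interior of each ball of the previous level. Their images are mutually singular, which gives the partition. The continuity of $g$ then gives the balls.

Identify $\Sigma$ with $\{0,1\}^\N$, and let $Q_\eta\in\mathfrak{Q}$ be the image under $g$ of the point in $\bigcap_nU_{\eta|n}$. This is a Borel kernel. Put $f(\omega):=\eta$ if $\omega\in C_{\eta|n}$ for all large $n$. There is at most one such $\eta$, and we give $f$ a fixed value if there is none. Then $f:\Omega\to\Sigma$ is Borel, and $Q_\eta(f=\eta)=1$ by the Borel--Cantelli lemma. So no fibre of $f$ is polar.

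\emph{Step 2: (iii) fails.} Let $Y(\omega):=x^{f(\omega)}$, and let $B\in\Lambda_Y$ be the set of irrational zeros of $Y$. Let $T_n$ be analytically measurable universal $\Lambda_Y$-stopping times with graphs in $B$. By \eqref{G}, each $T_n$ is constant on the fibres of $f$. By \eqref{G} and \eqref{eq:BP}, its laws under the $Q_\eta$ satisfy the hypotheses of Proposition~\ref{pro:zeros}. Hence some fibre of $f$ lies in $\pi(B)\setminus\bigcup_n\{T_n<\infty\}$.
\end{proof}

\section{Optimal stopping under all laws at once}\label{sec:stop}

Let $\Lambda$ be a countably generated Meyer-$\sigma$-field. By Lemma~\ref{lem:basic}(ii) we can write $\Lambda=\Lambda_Y$. For a $\Lambda$-measurable reward $Z:\Omega\times\R_+\to\R_+$, with $Z_\infty:=0$, consider the value
\[
v(\PP):=\sup\{\E_\PP[Z_T]:T\text{ is a $\Lambda$-stopping time}\}.
\]
Let $\mathfrak{P}_Y$ be the set of laws under which $Y$ is quasi-left-continuous. This means that $Y_T=Y_{T-}$ almost surely on $\{0<T<\infty\}$, for every $\F^\PP$-predictable time $T$. The condition allows signals that arrive at totally inaccessible times, such as the jump sensors of \cite{BB20}. If $Y$ is continuous, then $\mathfrak{P}_Y$ contains every law.

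\begin{Thm}\label{thm:stop}
\begin{enumerate}[(i)]
\item Assume \eqref{H}. Then there is a sequence $(T_n)$ of universal $\Lambda$-stopping times such that
\[
v(\PP)=\sup_n\E_\PP[Z_{T_n}]\qquad\text{for all }\PP\in\mathfrak{P}_Y.
\]
\item Without \eqref{H}, assume that every path of $Z$ is of Baire class one. Then there is a sequence $(T_n)$ of $\F^\Lambda_+$-stopping times such that
\[
v(\PP)\le\sup_n\E_\PP[Z_{T_n}]\qquad\text{for all }\PP\in\mathfrak{P}_Y.
\]
Equality holds whenever $\Lambda^\PP$ is the optional $\sigma$-field of $\F^\PP$.
\end{enumerate}
\end{Thm}

\begin{Rem}
For a single law, describing an irregular process by countably many stopping times goes back to Doob's optional separability \cite{Do75}.

The restriction to $\mathfrak{P}_Y$ in (i) cannot simply be omitted. For $\omega=(s,e)\in(0,1)\times\{0,1\}$ let
\[
Y_t=\big((t-s)^+,\,e\mathbf{1}_{\{t\ge s\}}\big),\qquad Z_t=\tfrac12\mathbf{1}_{\{t\le s\}}+e\mathbf{1}_{\{t=1\}}.
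\]
If $s$ is fixed and $e$ is a fair coin, the value is $\frac34$. A time satisfying \eqref{G} earns more than $\frac12$ only if $T(s,0)=s$. By \eqref{G}, a given $T$ has this property for at most one $s$.
\end{Rem}

\begin{proof}
Let $(R_k)$ be a sequence that contains $\Lambda$-stopping times exhausting $J$ and, for every $a\in\Q$, a section system for $\{Z>a\}$. In case (i) these systems come from Theorem~\ref{thm:universal}. In case (ii) the sets $\{Z>a\}$ have $\sigma$-compact sections, and we use Theorem~\ref{thm:small}(ii). For $A\subset\Omega\times\R_+$ and $K\in\N$ put
\[
T^{A,K}(\omega):=\min\{R_k(\omega):k\le K,\ (\omega,R_k(\omega))\in A\},\qquad\min\emptyset:=\infty.
\]
Let $(T_n)$ enumerate the $T^{A,K}$ with $A$ in a countable algebra $\mathcal{A}$ that generates $\Lambda$. They are stopping times of the required kind. Fix $\PP\in\mathfrak{P}_Y$ and put $\bar v:=\sup_n\E_\PP[Z_{T_n}]$. In case (i), and under the additional condition in (ii), every $T_n$ is a $\Lambda^\PP$-stopping time, so $\bar v\le v(\PP)$. It remains to prove $v(\PP)\le\bar v$.

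\emph{Step 1: $\E_\PP[Z_{T^{A,K}}]\le\bar v$ for all $A\in\Lambda^\PP$.} We may assume $A\in\Lambda$. Approximate $A$ by sets $A_j\in\mathcal{A}$ in the finite measure $\sum_{k\le K}\PP((\omega,R_k)\in\cdot\,)$. Then $\PP(T^{A_j,K}\ne T^{A,K})\to0$, and Fatou's lemma applies.

\emph{Step 2: splitting a stopping time.} Let $T$ be a $\Lambda$-stopping time. Define $T'$ and $T''$ by $\gr{T'}=\gr{T}\setminus J$ and $\gr{T''}=\gr{T}\cap J$. We claim that $T'$ is $\F^\PP$-predictable.

By Lemma~\ref{lem:basic}(iv) there is a predictable set $L\subset\Omega\times(0,\infty)$ with $L\setminus J=\gr{T'}$. It is contained in a countable union of graphs of stopping times. So it is a countable union of graphs of predictable times \cite[IV.88]{DM78}. By quasi-left-continuity, $L\cap J$ is evanescent, and the claim follows.

Let $(S_m)$ be finite stopping times announcing $T'$. Fix $c,\varepsilon>0$ and put $\zeta:=c\wedge Z_{T'}$. Let $M$ be the c\`adl\`ag martingale $M_t=\E_\PP[\zeta\,|\,\F^\PP_t]$. Outside $J$, the process $Z$ agrees with a predictable one. Hence $M_{T'-}=\zeta$ almost surely on $\{T'<\infty\}$.

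\emph{Step 3: approximation from the left.} The sets
\[
A_m:=\big(\,\rrbracket S_m,T'\rrbracket\cap\{Z>M_--\varepsilon\}\big)\cup\gr{T''}
\]
belong to $\Lambda^\PP$. On $\{T''<\infty\}$ we have $S_m\uparrow\infty$. So for all large $m$, we have $T^{A_m,K}=T''$ as soon as $K$ is large enough.

On $\{T'<\infty\}$ choose a rational $a\in(\zeta-\varepsilon,\zeta)$. Then choose a rational $q\in(S_m,T')$ such that $M_--\varepsilon<a$ on $[q,T']$. As $Z_{T'}>a$, the section system for $\{Z>a\}$ contains some $R_k\in[q,T']$ with $Z_{R_k}>a$. This point lies in $A_m$. So $T^{A_m,K}$ is finite for large $K$, and then
\[
Z_{T^{A_m,K}}\ge\inf_{t\in(S_m,T']}M_{t-}-\varepsilon.
\]
The right-hand side tends to $\zeta-\varepsilon$ as $m\to\infty$. Altogether,
\[
\liminf_{m\to\infty}\,\liminf_{K\to\infty}Z_{T^{A_m,K}}\ge c\wedge Z_T-\varepsilon\qquad\text{almost surely.}
\]
Step 1 and two applications of Fatou's lemma give $\bar v\ge\E_\PP[c\wedge Z_T]-\varepsilon$. Let $c\to\infty$ and $\varepsilon\to0$.
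\end{proof}

The reward $Z=\mathbf{1}_{B_{\mathrm{irr}}}$ on $C(\R_+)$ has paths of Baire class two. Theorem~\ref{thm:zeros}, applied with Dirac laws, shows that the conclusion of (ii) fails for it. Our last result shows that access to samples from the unknown law does not help. A \emph{learning algorithm} is a sequence of analytically measurable maps $T_n(x^1,\dots,x^n;x,u)$, each of which is a randomized rule in $(x,u)$ for every fixed sample $x^1,\dots,x^n$.

\begin{Thm}\label{thm:learn}
Let $Z=\mathbf{1}_{B_{\mathrm{irr}}}$. For every learning algorithm there is a law $\PP$ on $C(\R_+)$ with $v(\PP)=1$ and the following property. If $x^1,\dots,x^n,x$ are drawn independently from $\PP$, then the expected reward of $T_n$ on the path $x$ is $0$, for every $n$.
\end{Thm}

\begin{proof}
Let $p_n(\eta^1,\dots,\eta^n,\eta)$ be the probability that $T_n(x^{\eta^1},\dots,x^{\eta^n};x^\eta,\cdot)$ is an irrational zero of $x^\eta$. This function has the Baire property by \eqref{eq:BP}. By Proposition~\ref{pro:zeros} and the Kuratowski--Ulam theorem, it vanishes on a comeager subset of $\Sigma^{n+1}$.

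Mycielski's theorem gives a Cantor set $K\subset\Sigma$ such that every $p_n$ vanishes on the tuples of distinct points of $K$, and such that $x^\eta$ has irrational zeros for all $\eta\in K$. Let $\PP$ be the image under $\eta\mapsto x^\eta$ of an atomless probability on $K$. Independent draws from $K$ are almost surely distinct, so the algorithm earns $0$. On the other hand, $\PP(\pi(B_{\mathrm{irr}}))=1$, and Theorem~\ref{thm:meyer} gives $v(\PP)=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB} P.~Bank and D.~Besslich. On Lenglart's theory of Meyer-$\sigma$-fields and El Karoui's theory of optimal stopping. arXiv:1810.08485, 2018.

\bibitem{BB20} P.~Bank and D.~Besslich. Modelling information flows by Meyer-$\sigma$-fields in the singular stochastic control problem of irreversible investment. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1810.08495.

\bibitem{Ba10} R.~F. Bass. The measurability of hitting times. \emph{Electron. Commun. Probab.} 15:99--105, 2010.

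\bibitem{BY14} E.~Bayraktar and S.~Yao. On the robust optimal stopping problem. \emph{SIAM J. Control Optim.} 52:3135--3175, 2014.

\bibitem{Bl80} D.~Blackwell. There are no Borel SPLIFs. \emph{Ann. Probab.} 8:1189--1190, 1980.

\bibitem{BM81} J.~P. Burgess and R.~D. Mauldin. Conditional distributions and orthogonal measures. \emph{Ann. Probab.} 9:902--906, 1981.

\bibitem{DM78} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential}. North-Holland, Amsterdam, 1978.

\bibitem{Do75} J.~L. Doob. Stochastic process measurability conditions. \emph{Ann. Inst. Fourier} 25:163--176, 1975.

\bibitem{EK81} N.~El~Karoui. Les aspects probabilistes du contr\^ole stochastique. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX}, Lecture Notes in Math. 876, pages 73--238. Springer, 1981.

\bibitem{HT08} C.~S. Hardin and A.~D. Taylor. A peculiar connection between the axiom of choice and predicting the future. \emph{Amer. Math. Monthly} 115:91--96, 2008.

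\bibitem{HKL90} L.~A. Harrington, A.~S. Kechris and A.~Louveau. A Glimm--Effros dichotomy for Borel equivalence relations. \emph{J. Amer. Math. Soc.} 3:903--928, 1990.

\bibitem{HMS88} L.~Harrington, D.~Marker and S.~Shelah. Borel orderings. \emph{Trans. Amer. Math. Soc.} 310:293--302, 1988.

\bibitem{Ke95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, New York, 1995.

\bibitem{EL80} E.~Lenglart. Tribus de Meyer et th\'eorie des processus. In \emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784, pages 500--546. Springer, 1980.

\bibitem{Lo80} A.~Louveau. A separation theorem for $\Sigma^1_1$ sets. \emph{Trans. Amer. Math. Soc.} 260:363--378, 1980.

\bibitem{Me73} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. In \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math. 321, pages 198--204. Springer, 1973.

\bibitem{Nu12} M.~Nutz. Pathwise construction of stochastic integrals. \emph{Electron. Commun. Probab.} 17, no.~24, 2012.

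\bibitem{NZ15} M.~Nutz and J.~Zhang. Optimal stopping under adverse nonlinear expectation and related games. \emph{Ann. Appl. Probab.} 25:2503--2534, 2015.

\bibitem{Ro25} M.~Rodrigues. Robust hedging of American options via aggregated Snell envelopes. arXiv:2506.14553, 2025.

\bibitem{Th23} S.~Theodorakopoulos. New proofs to measurable, predictable and optional section theorems. arXiv:2310.13086, 2023.

\bibitem{Vo17} V.~Vovk. The role of measurability in game-theoretic probability. \emph{Finance Stoch.} 21:719--739, 2017.

\end{thebibliography}

\end{document}
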